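# Borrowing Overlap Across Sites on a Bit Budget via Random Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling sites with different treatment policies can repair the poor overlap of each one, and federated estimators built on Membership Weights (MW) inherit this gain. We ask how much communication the gain requires. Suppose that global overlap is good, while local propensity scores are only known to lie in $[\eta,1-\eta]$, with $\eta=0$ allowed. In dimension $d$, let the MW and local scores be $\alpha$-Hölder and the outcome regressions $\beta$-Hölder, with no smoothness on the covariate density. For $\alpha,\beta>d/2$, the minimax mean squared error for the Average Treatment Effect (ATE), with $n$ records and $B\gtrsim\log n$ interactively exchanged bits, is of order
$$\frac1n+\frac{B^{-2\alpha/d}}{n\eta+B^{1+2\beta/d}}.$$
Pooled efficiency is attained once $B$ dominates $\log n+\min\{\eta^{-d/(2\alpha)},n^{d/(d+2\alpha+2\beta)}\}$. This is polynomially less than the cost of sharing nuisance models at the usual accuracy. The threshold $\alpha=d/2$ is sharp: below it, a budget polynomial in $n\eta$ is needed to improve on the rate of meta-analysis at all.

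## 1 Introduction

A hospital that rarely gives a treatment cannot estimate its effect accurately, but it can borrow information from a hospital that often does. Khellaf, Bellet and Josse (2025) formalize this by writing the global propensity score as a mixture of local scores. The mixing coefficients are the MW, the site probabilities given the covariates. They prove that the mixture improves overlap. Their oracle federated augmented inverse propensity weighting estimator (Fed-AIPW) equals the pooled one, and its variance is at most that of meta-analysis.

These two methods use very different amounts of communication. Meta-analysis sends one number per site, whereas Fed-AIPW shares entire nonparametric models. *How much of the overlap gain can be obtained with $B$ bits?* A second question concerns the MW themselves. Their appeal is that they may be simple even when the covariate densities are not. Yet no site can learn them alone, since all its records carry the same site label. *Are smooth MW as useful as smooth densities?*

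**Contributions.** We answer the first question up to constants, jointly in sample size, local overlap and budget (Theorem 1). The result covers exactly the Hölder classes in which the $o(n^{-1/4})$ nuisance rates assumed by Khellaf et al. are available. Above the resulting threshold, our estimator is asymptotically equivalent to the pooled oracle (Theorem 3). For the second question, the answer is yes when $\alpha>d/2$ and no when $\alpha<d/2$. In the latter case we also find the exact rate for large sites (Theorem 4).

The protocol lets two sites agree on a *randomly reweighted* population. This population is expensive to describe, but cheap to agree on, because either site could have generated it. The lower bound must handle sites whose data are strongly dependent under both hypotheses. It reduces this situation to testing independence of random signs.

**Related work.** Guo et al. (2024) and Khellaf et al. (2025) establish the gain from aggregating propensity scores, without a bit constraint. Shirota (2026) gives minimax rates for borrowing under limited overlap with centralized data. Matching-adjusted comparisons and their extensions (Signorovitch et al., 2010; Sheng et al., 2026) transport effects using given summaries. Distributed nonparametric theory (Zhu and Lafferty, 2018; Cai and Wei, 2021) studies function recovery from identically distributed machines, where there is no overlap to borrow.

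The closest communication result is that of Gopalan et al. (2025). They estimate bilinear functionals of two privately held distributions, using spectral protocols and Gap-Hamming lower bounds. Their approach suggests our exponent in the special case of $\eta=0$ and smooth densities. It does not treat local overlap or smooth ratios of rough densities, both of which give each party side information about the other.

We use the correlated sampling method of Braverman and Rao (2011) and an inequality of Hadar et al. (2019). We also adapt the bump priors of Robins et al. (2009) and the bias cancellation of series regression studied by Newey and Robins (2018).

## 2 Preliminaries

### 2.1 Centralized Multi-Site Estimation

We observe $n\ge2$ independent copies of $(X,H,W,Y)$. Here $X\in[0,1]^d$ has density $f$, the site is $H\in[K]$ with $K\ge2$, the treatment is $W\in\{0,1\}$, and $Y=Y(W)$ with $|Y(w)|\le1$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. Define
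$$\omega_k(x)=\mathbb P(H=k\mid X=x),\qquad e_k(x)=\mathbb P(W=1\mid X=x,H=k),$$
together with $e=\sum_k\omega_ke_k$ and $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$. Fix $0<\kappa\le1/(4K)$ and $L\ge2$, and let $\eta\in[0,1/4]$.

**Assumption 1 (Unconfoundedness and site ignorability).** $\{Y(0),Y(1)\}\perp(W,H)\mid X$.

**Assumption 2 (Overlap).** $\kappa\le f\le1/\kappa$, $\ \omega_k\ge\kappa$, $\ \kappa\le e\le1-\kappa$, and $\eta\le e_k\le1-\eta$.

**Assumption 3 (Smoothness).** $\|\omega_k\|_{C^\alpha},\|e_k\|_{C^\alpha},\|\mu_w\|_{C^\beta}\le L$.

Let $\mathcal P_\eta$ be this class of laws. The density $f$ need only be measurable. Throughout,
$$a=\alpha/d,\qquad b=\beta/d,\qquad N=n\eta.$$
Thus $N$ is the order of the smallest local arm that the model allows. Constants $c,C$, and those implicit in $\asymp$, depend only on $d,K,\alpha,\beta,\kappa,L$ unless indicated.

The pooled oracle is
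$$\hat\tau^*=\frac1n\sum_i\left[\mu_1(X_i)-\mu_0(X_i)+\frac{W_i\varepsilon_i}{e(X_i)}-\frac{(1-W_i)\varepsilon_i}{1-e(X_i)}\right],\qquad \varepsilon_i=Y_i-\mu_{W_i}(X_i).$$
It is unbiased, with variance $V_{\rm AIPW}/n\le C/n$.

### 2.2 Meta-Analysis and Bit-Limited Protocols

Meta-analysis uses $e_k$ in place of $e$. Its worst-case variance is of order $1/(n\eta)$, and it may be undefined when $\eta=0$.

In a *$B$-bit protocol*, each site sees its own records and a shared random seed. The sites write at most $B$ bits in total on a common board, in any number of rounds. The estimate is a function of the board and the seed. We study
$$\mathcal R(n,\eta,B)=\inf_{B\text{-bit protocols}}\ \sup_{\mathcal P_\eta}\ \mathbb E(\hat\tau-\tau)^2.$$

## 3 Federated Estimators on a Bit Budget

### 3.1 Minimax Risk

Write
$$\Psi(B)=\frac{B^{-2a}}{N+B^{1+2b}}.$$

**Theorem 1.** *Let $a,b>1/2$. Uniformly over $n$, $\eta$ and $B\ge C\log n$,*
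$$\mathcal R(n,\eta,B)\asymp 1/n+\Psi(B).$$

Communication therefore helps in two ways. It multiplies the error due to poor local overlap by $B^{-2a}$, and it acts like $B^{1+2b}$ extra patients in the scarce arm.

Theorem 1 follows from the next two results, taking $M=B$ in the first and $\epsilon=1$ in the second. They are proved in Appendices A.1 and A.4.

**Theorem 2 (Lower bound).** *For all $a,b>0$ and $M\ge B\ge1$,*
$$\mathcal R(n,\eta,B)\ge c\left(\frac1n+\frac{\min\{1,M^{1-2a}/B\}}{N+M^{1+2b}}\right).$$

**Theorem 3 (Approximation of the pooled oracle).** *Let $a,b>1/2$ and $\epsilon>0$. There is $C_\epsilon$ such that, for $n\ge C_\epsilon$ and $B\ge C_\epsilon\log n$, a four-round $B$-bit protocol satisfies*
$$\sup_{\mathcal P_\eta}\mathbb E(\hat\tau-\hat\tau^*)^2\le\epsilon/n+C_\epsilon\Psi(B).$$

**Corollary (Cost of pooled efficiency).** *Let $a,b>1/2$, let $\eta$ and $B$ depend on $n\to\infty$, and put*
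$$B^*=\min\{\eta^{-1/(2a)},\,n^{1/(1+2a+2b)}\}.$$
*If $B/(B^*+\log n)\to\infty$, there are protocols with $\sup_{\mathcal P_\eta}n\,\mathbb E(\hat\tau-\hat\tau^*)^2\to0$. If $B/B^*\to0$, then $n\mathcal R\to\infty$.*

Indeed, $n\Psi(B)=(\eta B^{2a}+B^{1+2a+2b}/n)^{-1}$, and in the first case we let $\epsilon\to0$ slowly.

For comparison, models of $e$ and $\mu_w$ described by $B$ bits have worst-case $L^2$ errors of order at least $B^{-a}$ and $B^{-b}$, by metric entropy. The usual product-rate guarantee for AIPW with shared models thus needs $B\gg n^{1/(2a+2b)}$. This exceeds $B^*$ by a power of $n$ for every $\eta$.

*Example.* With one covariate and Lipschitz nuisances, that guarantee needs more than $n^{1/4}$ bits. The true threshold is $n^{1/5}$ when single-arm sites are allowed, and $\min\{\eta^{-1/2},n^{1/5}\}$ in general. For fixed $\eta>0$, any budget $B\gg\log n$ recovers the entire variance gain of Fed-AIPW.

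### 3.2 Federated Estimation

The basic task is to average $\mu=\mu_w$ over the patients of a *recipient* site, using the arm-$w$ outcomes of a *donor* site. Let $\hat P$ and $\hat Q$ be the empirical covariate measures of these two groups, both normalized by $n$. Their mean densities $p$ and $q$ may be rough, but $r=p/q$ is smooth because $f$ cancels. We write $\hat P[h]=\int h\,d\hat P$.

1. The recipient draws a random weight function $T$ with mean one. It forms the functional $g=T\hat P+\sigma Z$ on a space of piecewise polynomials, where $Z$ is Gaussian noise.
2. The donor recovers $g$ exactly from $O(B)$ bits. This is possible because $T\hat P$ is close to $rT\hat Q$, and the law of $T$ is chosen to absorb the unknown smooth factor $r$.
3. The donor fits $\hat\mu$ at a fine resolution and returns the number $g(\hat\mu)$.
4. The recipient uses a pilot estimate $\tilde\mu$ to undo the reweighting:
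$$\hat\theta=g(\hat\mu)-\hat P[(T-1)\tilde\mu].\tag{1}$$

The pilot comes from the recipient's own scarce arm if $N\gtrsim B^{1+2b}$, and from an $O(B)$-bit message of the donor otherwise. These two choices give the two terms in the denominator of $\Psi$.

### 3.3 Accommodating Rough Membership Weights

**Theorem 4.** *Let $a<1/2<b$ and $M=\max\{B,N^{1/(1+2b)}\}$. If $B\ge C\log n$ and $n\ge M^{6+4b}$, then*
$$\mathcal R(n,\eta,B)\asymp
\begin{cases}
N^{-1},& B\le N^{\frac{1-2a}{1+2b}},\\[2pt]
B^{-1}N^{-\frac{2a+2b}{1+2b}},& N^{\frac{1-2a}{1+2b}}\le B\le N^{\frac1{1+2b}},\\[2pt]
B^{-1-2a-2b},& B\ge N^{\frac1{1+2b}}.
\end{cases}$$
*The lower bound holds without the conditions on $B$ and $n$. Under those conditions, if the model also imposes $\|f\|_{C^\alpha}\le L$, the minimax risk is instead of order $\Psi(B)$.*

The proof is in Appendix A.5. In the first regime, no protocol improves on the rate of meta-analysis, although a smooth density would give a gain of $B^{2a}$. For $a>1/2$ there is no such gap, because the lower bound in Theorem 1 already holds with smooth $f$.

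## 4 Conclusion, Limitations and Future Work

We have determined the trade-off between local overlap and communication that connects meta-analysis to Fed-AIPW. Smooth MW can replace smooth densities above smoothness $d/2$, and cannot below it.

The results are information-theoretic, and we report no experiments. The protocol knows the parameters of the class, its decoding step is not computationally efficient, and it has no formal privacy guarantee. We assume a fixed number of sites with a common covariate support. Matching upper bounds remain open for $\beta\le d/2$, for $\alpha=d/2$, and for $\alpha<d/2$ without the large-site condition.

## Appendix A: Proofs

A *level* is a number $m\in\{1,2^d,4^d,\dots\}$. Its *cells* are the $m$ congruent dyadic cubes partitioning $[0,1]^d$. Sums over $m$ run over levels. The norm $\|\cdot\|$ is that of $L^2$, and the *design* is $(X_i,H_i,W_i)_{i\le n}$.

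### A.1 Proof of Theorem 2

The term $1/n$ follows from the two-point argument with constant $\mu_1$. For the other term we use the following result.

**Lemma 1** (Hadar et al., 2019, inequality (10)). *Alice and Bob hold the respective coordinates of i.i.d. pairs of uniform signs with correlation $\varrho$, and exchange at most $B$ bits interactively. The Kullback–Leibler divergence of the joint law of Bob's input and the transcript from its law at correlation zero is at most $\varrho^2B$.*

By conditioning, the lemma allows arbitrary independent auxiliary randomness.

**Step 1: a family of laws.** Let $m$ be the smallest level exceeding $C_1M$, where $C_1$ is large. Then choose $c_1$ small and set
$$J=\lceil\sqrt{m/B}\,\rceil,\quad \delta=c_1\min\{m^{-a},1/J\},\quad \gamma=\frac{c_1}{\sqrt{N/m+m^{2b}}},\quad \rho=\frac1{100\sqrt B}.$$
Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_I$ be its copy on cell $I$, with the same amplitude.

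Attach to each cell a sign $S_I$ and integers $U_I,V_I\in\{0,\dots,J\}$ with $U_I-V_I\in\{0,1\}$. Define
$$K\omega_1f=1+\delta\sum_IU_I\varphi_I,\qquad K\omega_kf=1+\delta\sum_IV_I\varphi_I\quad(k\ge2).$$
Take $e_1=\eta$ and $e_k=1/2$ for $k\ge2$. Let $Y(0)=0$, and let $Y(1)\in\{\pm1\}$ have conditional mean $\mu_1=\gamma\sum_IS_I\varphi_I$.

On cell $I$,
$$\frac{\omega_1}{\omega_2}=1+\frac{\delta(U_I-V_I)\varphi_I}{1+\delta V_I\varphi_I}.$$
Since $\delta V_I\le c_1$, this ratio is within $C\delta m^a\le Cc_1$ of $1$ in $C^\alpha$. Also $\|\mu_1\|_{C^\beta}\le Cc_1$. All these laws therefore belong to $\mathcal P_\eta$. If $M=B$, then $J$ is bounded, so $\|f\|_{C^\alpha}\le L$ as well.

With $\zeta=\gamma\delta\|\varphi\|^2/K$, the ATE is
$$\tau=\zeta\Big(\Gamma+\frac Km\sum_IS_IV_I\Big),\qquad \Gamma=\frac1m\sum_IS_I(U_I-V_I).\tag{2}$$

**Step 2: reduction to two players.** Alice plays site 1 and Bob plays the other sites. The cell, site and arm of each record have a parameter-free law, so they can be drawn publicly. Bob can then simulate his records from $(V_I,S_I)_I$.

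Let $n_*=6(N/m+m^{2b})$. By Chernoff's bound, site 1 has at most $n_*$ treated records in every cell, except with probability $m2^{-n_*}\le0.01$. On this event, consider the laws $F_+,F_-$ of its data in cell $I$, given the public draws, $U_I$ and $S_I=\pm1$. Their divergence is at most $C\gamma^2n_*\le Cc_1^2$, so their total variation distance is at most $1/2$.

Hence $F_\pm=(R_0+R_{\pm1})/2$ for some probability laws $R_0,R_1,R_{-1}$. Alice can therefore simulate her records from $(U_I,E_I)_I$ by sampling from $R_{E_I}$, where $E_I$ equals $S_I$ or $0$ with equal probability.

**Step 3: two priors.** Encode $(U,V)$ by $i=U+V\in\{0,\dots,2J\}$. Choose weights summing to one,
$$w_i\propto\sin^2\frac{\pi i}{2J+1}\quad(0\le i\le2J+1),\qquad\text{and put}\quad\lambda_i=\frac{w_i+w_{i+1}}2.$$
Let $\nu$ be uniform on the four values of $(E,S)$:
$$z_1=(-1,-1),\quad z_2=(0,-1),\quad z_3=(0,1),\quad z_4=(1,1).$$
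Independently across cells, use either
$$P_0=\lambda\otimes\nu\qquad\text{or}\qquad P_1=\{1+\rho(2(U-V)-1)S\}\,P_0.$$
Under both priors, $E$ has the conditional law required in Step 2. The statistic $\Gamma$ has mean $0$ under $P_0$, mean $\rho/2$ under $P_1$, and variance at most $1/m$. For large $C_1$, it is within $\rho/8$ of its mean with probability at least $7/8$.

Suppose that a protocol has risk at most $\zeta^2\rho^2/512$. By (2) and Markov's inequality, Bob can estimate $\Gamma$ within $\rho/8$ with probability at least $7/8-0.01$. Thresholding at $\rho/4$ gives a test whose acceptance probabilities under $P_0^{\otimes m}$ and $P_1^{\otimes m}$ differ by at least $0.48$. We show that this is impossible.

**Step 4: simulation from correlated signs.** Consider the paths $0,1,\dots,2J$ and $z_1,\dots,z_4$. Along each edge only one player's input changes. Call that player its *owner*. Alice owns $\{i-1,i\}$ for odd $i$, as well as $z_1z_2$ and $z_3z_4$. Bob owns the other edges. Orient the first path's edges toward their odd endpoint and the second path's edges toward the higher index.

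Writing $[x]$ for a point mass, define the signed measures
$$\mathsf A=\sum_{i\text{ odd}}w_i([i]-[i-1]),\qquad \mathsf B=\sum_{i\text{ even}}w_i([i-1]-[i]),$$
$$\mathsf A'=\tfrac14([z_2]-[z_1]+[z_4]-[z_3]),\qquad \mathsf B'=\tfrac12([z_3]-[z_2]).$$
Then $(\mathsf A+\mathsf B)/2=(2(U-V)-1)\lambda$ and $\mathsf A'+\mathsf B'=S\nu$. Thus
$$P_1=P_0+\tfrac\rho2(\mathsf A+\mathsf B)\otimes(\mathsf A'+\mathsf B').$$

Given one pair of signs with correlation $8\rho$, the players generate the inputs for one cell as follows.

- They publicly draw the edge $\{i-1,i\}$ with probability $w_i$.
- Independently, they publicly draw one of the edges $z_1z_2,z_2z_3,z_3z_4$, with probabilities $\frac18,\frac14,\frac18$, or one of the vertices $z_1,\dots,z_4$, with probabilities $\frac3{16},\frac1{16},\frac1{16},\frac3{16}$.
- The owner of each drawn edge selects an endpoint. If there are two edges with different owners, each owner selects the head exactly when their sign is $+1$. Otherwise, independent fair coins are used.

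Each player then knows their own input, without communication. Independent signs would produce $P_0$. The correlated signs produce
$$\tilde P=P_0+\rho(\mathsf A\otimes\mathsf B'+\mathsf B\otimes\mathsf A').$$
By Lemma 1 and Pinsker's inequality, Bob's acceptance probabilities under $P_0^{\otimes m}$ and $\tilde P^{\otimes m}$ differ by at most $8\rho\sqrt{B/2}<0.06$.

It remains to compare $\tilde P$ and $P_1$. We have
$$\tilde P-P_1=\tfrac\rho2(\mathsf A-\mathsf B)\otimes(\mathsf B'-\mathsf A').$$
Direct calculation gives $\sum_z(\mathsf B'-\mathsf A')_z^2/\nu_z=5$. Moreover,
$$\sum_i\frac{(\mathsf A-\mathsf B)_i^2}{\lambda_i}=\sum_i\frac{(w_{i+1}-w_i)^2}{\lambda_i}\le4\sum_i(\sqrt{w_{i+1}}-\sqrt{w_i})^2=8\Big(1-\cos\frac\pi{2J+1}\Big)\le\frac{10}{J^2}.$$
Since $P_1\ge P_0/2$, we get $\chi^2(\tilde P\|P_1)\le25\rho^2/J^2$. The $m$-fold products are therefore within $(25m\rho^2/(2J^2))^{1/2}<0.04$ in total variation. As $0.06+0.04<0.48$, this contradicts Step 3. Hence
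$$\mathcal R\ge\frac{\zeta^2\rho^2}{512}\asymp\frac{\min\{1,m^{1-2a}/B\}}{N+m^{1+2b}},$$
and $m\asymp M$. ∎

### A.2 Technical Lemmas

Let $\ell=\lceil\max(\alpha,\beta)\rceil$. Let $\mathcal V_m$ consist of the functions that are polynomials of degree at most $\ell$ on each cell of level $m$. Write $\Pi_m$ for the $L^2$ projection onto $\mathcal V_m$, and put $\Delta_m=\Pi_m-\Pi_{m/2^d}$ with $\Delta_1=\Pi_1$. We use three standard facts, for $s\in\{a,b\}$.

- **(F1)** For $v\in\mathcal V_m$ and each cell $I$, $\sup_I v^2\le Cm\int_Iv^2$. On a bounded subset of $C^{sd}$, $\|h-\Pi_mh\|_\infty\le Cm^{-s}$. The same holds for projection in $L^2(q)$ if $c\le q\le C$.
- **(F2)** A bounded subset of $C^{sd}$ has a $Cm^{-s}$-net in supremum norm with at most $e^{Cm}$ elements (Kolmogorov and Tikhomirov, 1959). By (F1), the net can be taken in $\mathcal V_m$.
- **(F3)** Divide each cell into a sufficiently large constant number of congruent *subcells*. Every polynomial $v$ of degree at most $\ell$ satisfies $|v|\ge\frac12\sup_I|v|$ throughout some subcell of $I$. This follows from equivalence of norms on polynomials.

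The *level-$m$ fit* is weighted least squares in $\mathcal V_m$, with weight $1/\nu_i$ for a record whose subcell contains $\nu_i$ records of the sample.

**Lemma 2.** *Condition on a design in which each subcell of level $m$ contains at least $cN'/m>0$ records of an arm-$w$ sample. Put $\mu=\mu_w$. The level-$m$ fit equals $\mu+\mathrm{bias}+\mathrm{noise}$, where*
$$\|\mathrm{bias}\|_\infty\le Cm^{-b},\qquad \mathbb E\|\mathrm{noise}\|^2\le Cm/N',\qquad \mathbb E(\mathsf m[h\cdot\mathrm{noise}])^2\le C\,\mathsf m[h^2]/N'.$$
*Here $h$ is any fixed function and $\mathsf m$ is any fixed measure with mass at most $C/m$ per cell. The same holds for unweighted least squares if all subcell counts are of order $N'/m$.*

*Proof.* By (F3), the weighted Gram form on a cell is comparable to $\sup_Iv^2$. The fit is thus $\sum_il_i(\cdot)Y_i$, where $l_i$ is supported on the cell of $X_i$ and $\|l_i\|_\infty\le C/\nu_i$. Within each cell,
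$$\sum_i\|l_i\|_\infty\le C,\qquad \sum_i\|l_i\|_\infty^2\le Cm/N'.$$
The fit reproduces $\mathcal V_m$, so (F1) bounds the bias. The noise is $\sum_il_i\varepsilon_i$, with independent centered errors. Its two bounds follow by summing variances and using $(\mathsf m[|h|1_I])^2\le C\mathsf m[h^21_I]/m$. In the unweighted case, use the constant weight $m/N'$. ∎

The next lemma is a one-message form of the sampling method of Braverman and Rao (2011).

**Lemma 3.** *Alice knows a density $P$ and Bob knows a density $Q$ on a Euclidean space. Suppose $P(S)\le2^kQ(S)+\epsilon$ for every Borel set $S$, with $k$ known. Using shared randomness and $k+O(\log n)$ bits, Alice can draw $g\sim P$ so that Bob recovers it with probability at least $1-\epsilon-3n^{-2}$.*

*Proof.* Share a unit-intensity Poisson process of points $(g,y,s)$ with $y,s>0$. Give the points independent uniform labels of $\lceil k+5\log_2n\rceil$ bits. Among points with $y<P(g)$, Alice selects the one with least $s$ and sends its label. Then $g\sim P$, and $s$ is standard exponential.

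Bob searches for that label among points with $y<2^kn^2Q(g)$ and $s\le n$. The set $\{P>2^kn^2Q\}$ has $Q$-mass at most $2^{-k}n^{-2}$, hence $P$-mass at most $\epsilon+n^{-2}$. Also $\mathbb P(s>n)\le n^{-2}$. Bob has $2^kn^3$ candidates on average, so a false match has probability at most $n^{-2}$. ∎

### A.3 The Two-Site Protocol

Fix a recipient $k$, a donor $j$ and an arm $w$, and let $\mu=\mu_w$. The case $j=k$ is allowed. Work on a fixed cube on which $\mathbb P(H=j,W=w\mid X)$ is bounded below, and rescale it to $[0,1]^d$. Constants may depend on that lower bound and on the size of the cube.

Let $A_i$ indicate the recipient's records in the cube, and let $D_i$ indicate the donor's arm-$w$ records there. Put
$$\hat P[h]=\frac1n\sum_iA_ih(X_i),\qquad \hat Q[h]=\frac1n\sum_iD_ih(X_i).$$
Their mean densities satisfy $c\le p,q\le C$. Both $r=p/q$ and $\log r$ are bounded in $C^\alpha$. Define the bounded variable
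$$\theta^*=\hat P[\mu]+\frac1n\sum_iD_ir(X_i)\varepsilon_i.$$
Fix $1/2<t<\min(a,b)$ and a level $m_1\asymp n^{1/(1+2t)}$. Then $m_1/n\asymp m_1^{-2t}$ and $m_1^{-4t}=o(1/n)$.

**Lemma 4.** *For every level $m_0$ with $\log n\le m_0\le m_1$, three messages totalling $Cm_0$ bits give a bounded estimate with*
$$\mathbb E(\hat\theta-\theta^*)^2\le C\Big(\Psi(m_0)+\frac{\log n}{nm_0}+m_1^{-4t}\Big).$$

*Proof.* **Construction.** Equip $\mathcal V_{m_1}$ with the Hilbert norm
$$\|v\|_{\mathcal H}^2=\sum_{m\le m_1}m^{2t}\|\Delta_mv\|^2,$$
and use it to identify functionals with vectors. Since $t>1/2$, (F1) gives $\|v\|_\infty\le C\|v\|_{\mathcal H}$. Point evaluations therefore have bounded norm.

Let $Z$ be standard Gaussian in this space, and let $G_m$ be standard Gaussian in $(\mathcal V_m,L^2)$. All are independent of each other and of the data. Set
$$G=\sum_{m\ge m_0}s_mG_m,\qquad s_m^2=m_0^{-1-2a}(m_0/m)^{2t},\qquad T(x)=e^{G(x)-\operatorname{Var}G(x)/2},$$
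$$g(v)=\hat P[Tv]+\sigma\langle Z,v\rangle_{\mathcal H},\qquad \sigma^2=\frac{\log n}{nm_0}.$$
Gaussian tails give $\|G_m\|_\infty\le C\sqrt{m\log(nm)}$ for all $m$, with probability at least $1-n^{-2}$. On that event $\|G\|_\infty\le Cm_0^{-a}\sqrt{\log n}\le C$. The same tail bounds show that the series converges uniformly almost surely.

Let $\hat\mu$ be the donor's unweighted least-squares fit in $\mathcal V_{m_1}$. Choose the pilot as follows.

- **Case I: $N<m_0^{1+2b}$.** The donor sends the element $\tilde\mu\in\mathcal V_{m_0}$ of the net (F2) that is closest in $L^2$ to its level-$m_0$ fit.
- **Case II: $N\ge m_0^{1+2b}$.** The recipient uses its own arm-$w$ fit at a level $m_2\asymp(N/m_0)^{1/(2b)}$.

**Step 1: transmitting $g$.** Let $h\in\mathcal V_{m_0}$ range over the net (F2) for $\log r$. Given its data, the donor knows the law $Q_h$ of $e^hT\hat Q+\sigma Z$. It uses the uniform mixture $Q$ of these laws. The recipient knows the law $P$ of $g$ given the data.

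For the analysis, choose $h$ within $Cm_0^{-a}$ of $\log r$. Write $\log r-h=\sum_{m\ge m_0}s_m\xi_m$, where $s_{m_0}\xi_{m_0}=\Pi_{m_0}\log r-h$ and $s_m\xi_m=\Delta_m\log r$ for $m>m_0$. Then
$$\sum_m\|\xi_m\|^2\le Cm_0\sum_{m\ge m_0}(m_0/m)^{2a-2t}\le Cm_0.$$
Make the change of variables
$$G_m'=G_m+\xi_m,\qquad Z'=Z+z,\qquad z=T(\hat P-r\hat Q)/\sigma.$$
The corresponding weight $T'$ satisfies $e^hT'=rT$, so $g=e^hT'\hat Q+\sigma Z'$.

Given the data, $z$ depends only on $(G_m)$. By the Gaussian shift formula, the log density of the shifted variables relative to the unshifted law, evaluated at the sampled point, is
$$\Lambda=\sum_m\langle\xi_m,G_m\rangle+\langle z,Z\rangle_{\mathcal H}+\tfrac12\sum_m\|\xi_m\|^2+\tfrac12\|z\|_{\mathcal H}^2.$$
Given $G$ with $\|G\|_\infty\le C$, the vector $\sigma z$ is an average of $n$ independent, centered, bounded vectors. Its expected norm is $O(n^{-1/2})$, and the bounded differences inequality gives $\|z\|_{\mathcal H}^2\le Cm_0$ with probability at least $1-n^{-2}$. Since $m_0\ge\log n$, Gaussian tails now give $\mathbb P(\Lambda>Cm_0)=O(n^{-2})$.

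As $Q\ge e^{-Cm_0}Q_h$, every Borel set $S$ satisfies
$$P(S)\le e^{C'm_0}Q(S)+\mathbb P(\Lambda>Cm_0\mid\text{data}).$$
Lemma 3 thus transmits $g$ with $O(m_0)$ bits and failure probability $O(n^{-2})$. The recipient then draws $(G,Z)$ from their conditional law given $g$ and its data. They have the prescribed law and are independent of the data.

The donor returns $g(\hat\mu)$, truncated to $[-n,n]$, and the pilot in Case I. The recipient announces (1), truncated to a fixed interval containing $\theta^*$. Both numbers are rounded to precision $1/n$.

**Step 2: error decomposition.** Consider the design event on which:

- both samples have subcell counts of order $n/m$ at levels $m=m_0,m_1$;
- in Case II, each subcell of level $m_2$ has at most $Cn/m_2$ recipient records, of which at least $cN/m_2$ are in arm $w$.

In Case II, $N/m_2\ge cm_0^{2b}\ge c(\log n)^{2b}$. Chernoff's bound therefore shows that this event fails with probability $O(n^{-2})$. All mean squares below are restricted to it. On it, $\hat P[v^2]\asymp\hat Q[v^2]\asymp\|v\|^2$ for $v\in\mathcal V_{m_1}$.

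Before truncation and rounding,
$$\hat\theta-\theta^*=\sigma\langle Z,\hat\mu\rangle_{\mathcal H}-\hat P[(T-1)(\tilde\mu-\mu)]+\Big\{\hat P[T(\hat\mu-\mu)]-\frac1n\sum_iD_ir(X_i)\varepsilon_i\Big\}.\tag{3}$$
Since $t<b$, we have $\|\Pi_{m_1}\mu\|_{\mathcal H}\le C$. Lemma 2 then gives
$$\mathbb E\|\hat\mu\|_{\mathcal H}^2\le C+Cm_1^{2t}(m_1^{-2b}+m_1/n)\le C.$$
The first term of (3) thus has mean square at most $C\sigma^2$. Also $\mathbb E\,g(\hat\mu)^2\le C$, so truncation, rounding and the failure events contribute only $O(n^{-2})$.

**Step 3: the pilot term.** Let $k_m$ be the reproducing kernel of $\mathcal V_m$. The covariance kernel of $T$ is
$$\mathcal K=\exp\Big(\sum_{m\ge m_0}s_m^2k_m\Big)-1.$$
It is bounded by $C\sum_mms_m^2\le Cm_0^{-2a}$. It vanishes unless both arguments lie in the same cell of level $m_0$. Cauchy–Schwarz within cells gives, for any data-dependent $h$,
$$\mathbb E_G(\hat P[(T-1)h])^2\le Cm_0^{-1-2a}\hat P[h^2],\qquad \mathbb E_G\hat P[(T-1)^2]\le Cm_0^{-2a}.\tag{4}$$

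In Case I, Lemma 2 and (F1)–(F2) give $\mathbb E\hat P[(\tilde\mu-\mu)^2]\le C(m_0^{-2b}+m_0/n)$, and we apply the first inequality in (4).

In Case II, apply the first inequality to the bias. For the noise, apply Lemma 2 given $G$, followed by the second inequality. This yields
$$C(m_0^{-1-2a}m_2^{-2b}+m_0^{-2a}/N)\le Cm_0^{-2a}/N.$$
In both cases the pilot term has mean square at most $C(\Psi(m_0)+m_0^{-2a}/n)$.

**Step 4: the donor's sampling error.** Let $u$ be $\mu$ minus its $L^2(q)$ projection onto $\mathcal V_{m_1}$, so that $\|u\|_\infty\le Cm_1^{-b}$. Then
$$\hat\mu-\mu=\hat u+\hat\varepsilon-u,$$
where $\hat u$ and $\hat\varepsilon$ are the least-squares fits to $u(X_i)$ and $\varepsilon_i$.

Suppose that $F(v)=n^{-1}\sum_i\zeta_iv(X_i)$ is an i.i.d. average, centered for all $v\in\mathcal V_m$. Summing variances over an orthonormal basis gives
$$\mathbb E\sup_{v\in\mathcal V_m,\ \|v\|\le1}F(v)^2\le C(m/n)\,\mathbb E\zeta_1^2.\tag{5}$$
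Applied to $F(v)=\hat Q[uv]=\hat Q[\hat uv]$, this gives $\mathbb E\|\hat u\|^2\le Cm_1^{-4t}$. Hence $\mathbb E(\hat P[T\hat u])^2\le Cm_1^{-4t}$.

Define $\hat r\in\mathcal V_{m_1}$ by $\hat Q[\hat rv]=\hat P[v]$ for all $v\in\mathcal V_{m_1}$. Then
$$\hat Q[(\hat r-\Pi_{m_1}r)v]=(\hat P-r\hat Q)[v]+\hat Q[(r-\Pi_{m_1}r)v].$$
By (5) and (F1), $\mathbb E\hat Q[(\hat r-r)^2]\le Cm_1^{-2t}$. Now $\hat P[\hat\varepsilon]=n^{-1}\sum_iD_i\hat r(X_i)\varepsilon_i$, and $\hat r$ depends only on the design. This quantity therefore differs from the sum in (3) by at most $Cm_1^{-2t}/n$ in mean square. Finally, Lemma 2 and (4) give $\mathbb E(\hat P[(T-1)\hat\varepsilon])^2\le Cm_0^{-2a}/n$.

**Step 5: the donor's approximation error.** The remaining term $\hat P[Tu]$ differs from $\int Tup$ by at most $Cm_1^{-2b}/n$ in mean square.

For a cell $I$ of level $m$, let $\|\phi\|_*$ be the $C^\ell$ norm of $\phi$ after rescaling $I$ to the unit cube. Then
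$$\Big|\int_I\phi\,up\Big|\le Cm^{-1}m_1^{-b}\min\{1,(m/m_1)^a\}\,\|\phi\|_*.\tag{6}$$
For $m>m_1$ this is immediate. For $m\le m_1$, write $\phi up=(\phi r)uq$. Since $uq$ is orthogonal to $\mathcal V_{m_1}$, we may subtract from $\phi r1_I$ its projection, and (F1) gives (6). In particular, $|\int up|\le Cm_1^{-a-b}$.

To bound the variance of $\int Tup$, telescope the covariance:
$$\mathcal K=\sum_{m\ge m_0}\mathcal K_m,\qquad \mathcal K_m=\exp\Big(\sum_{m_0\le m'<m}s_{m'}^2k_{m'}\Big)\big(e^{s_m^2k_m}-1\big).$$
The kernel $\mathcal K_m$ is supported on the $m$ sets $I\times I$. On each, its two exponents are polynomials of bounded degree, bounded by $C$ and $Cms_m^2$ respectively. Its rescaled derivatives up to order $2\ell$ are thus $O(ms_m^2)$. Apply (6) in each variable and use $s_m^2\le m^{-2t}$:
$$\operatorname{Var}\int Tup\le Cm_1^{-2b}\sum_mm^{-2t}\min\{1,(m/m_1)^{2a}\}\le Cm_1^{-4t}.$$
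Adding the bounds, and using $m_0^{-2a}\le1/m_0$ and $m_1^{-2t}/n\le Cm_1^{-4t}$, proves the lemma. ∎

### A.4 Proof of Theorem 3

We may assume $\epsilon<1/(4K)$. Put $e^1=e$, $e^0=1-e$, and
$$\pi_j^w(x)=\mathbb P(H=j\mid X=x,W=w).$$
These functions are uniformly Hölder. Fix a grid, depending only on $\epsilon$ and the class constants, on whose cubes they oscillate by at most $\epsilon/2$.

In the first round, each site announces its count in every cube $O$ and arm $w$. This costs $O_\epsilon(\log n)$ bits. Except with probability $C_\epsilon e^{-c_\epsilon n}$, every site's empirical share of arm $w$ in $O$ is within $\epsilon$ of $\pi_j^w$ throughout $O$. All our estimates are bounded, so the exceptional event is negligible.

Discard shares below $2\epsilon$ and renormalize the others, obtaining weights $\bar\pi^w_{jO}$. A retained donor has $\pi_j^w\ge\epsilon$ and $|\bar\pi^w_{jO}-\pi_j^w|\le C\epsilon$ on $O$. A discarded donor has $\pi_j^w\le3\epsilon$ there. In both cases, wherever $\pi_j^w>0$,
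$$(\bar\pi^w_{jO}/\pi_j^w-1)^2\le C\epsilon/\pi_j^w,\tag{7}$$
with $C$ independent of $\epsilon$.

Run Lemma 4 in parallel for every cube, arm, recipient and retained donor. Take $m_0$ to be the largest level not exceeding $\min(c_\epsilon B,m_1)$, with $c_\epsilon$ small enough to respect the budget. Output
$$\hat\tau=\sum_{O,w,k,j}(2w-1)\,\bar\pi^w_{jO}\,\hat\theta_{Owkj}.$$
Retained donors belong to the deterministic set for which $\inf_O\pi_j^w\ge\epsilon$. Summing Lemma 4 over that set shows that replacing each $\hat\theta$ by $\theta^*$ costs, in mean square, at most
$$C_\epsilon\Big(\Psi(B)+\frac{\log n}{nm_0}+m_1^{-4t}\Big).$$
This is at most $C_\epsilon\Psi(B)+\epsilon/n$ once $n$ and $B/\log n$ are large enough.

For a fixed donor and arm, the ratios $r$ sum over recipients to $1/(e^w\pi_j^w)$. After the replacement, the difference from $\hat\tau^*$ is therefore
$$\frac1n\sum_i\frac{(2W_i-1)\varepsilon_i}{e^{W_i}(X_i)}\left(\frac{\bar\pi^{W_i}_{H_iO_i}}{\pi^{W_i}_{H_i}(X_i)}-1\right),$$
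where $O_i$ contains $X_i$. Given the design, the summands are independent and centered. By (7) and $\mathbb E[1/\pi_H^W(X)\mid X,W]\le K$, the mean square is at most $C\epsilon/n$. Rescaling $\epsilon$ completes the proof. ∎

### A.5 Proof of Theorem 4

Put $\vartheta=M^{1-2a}/B$. The stated rate is
$$\Phi=\min(1,\vartheta)\,M^{-1-2b}.$$
Theorem 2 gives this lower bound. Its proof also gives the lower bound $c\Psi(B)$ for smooth $f$.

For the upper bounds, note that
$$Mn^{-1/2}\le M^{-2-2b}\le C\min\{\Phi,\Psi(B)\}.$$
By A.4 with fixed $\epsilon$, it suffices to estimate $\hat P[\mu]$ in the two-site problem. We truncate and round as before. The donor now fits $\hat\mu$ at a level $m_1\asymp\sqrt n$, with squared error $O(n^{-1/2})$ in both $L^2$ and $L^2(\hat P)$.

When $N\ge B^{1+2b}$, let $\tilde\mu$ and $\tilde\mu'$ be the recipient's own fits at levels of order $N^{1/(2b)}$ and $M$. Their design events fail with probability at most $CN\exp(-cN^{1-1/(2b)})$, which is negligible. Otherwise, let both be the donor's pilot from Case I.

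**The case $\vartheta>1$.** Here $N=M^{1+2b}$. By Lemma 2, the purely local estimate $\hat P[\tilde\mu]$ has mean squared error $O(1/N)$.

**The case $\vartheta\le1$.** Take $m_0\asymp B$ and round $M$ up to a level. Repeat the construction of Lemma 4, using the $L^2$ norm in place of $\mathcal H$, with
$$G=\sum_{m_0\le m\le M}s_mG_m,\qquad s_m^2=\frac{m^{-2a}}B\Big(\frac Mm\Big)^{1/2-a},\qquad \sigma^2=\frac{M^{-2a}}B.$$
Level $m$ has pointwise variance at most $C\vartheta(m/M)^{1/2-a}$. Hence (4) holds with $\vartheta$ in place of $m_0^{-2a}$.

We claim that $\|T\|\le C$ except with probability $O(M^{-A})$, for every fixed $A$. Split $G=G^-+G^+$ according to whether $m<\sqrt M$. The function $G^-$ is piecewise polynomial on at most $\sqrt M$ cells, with pointwise variance $O(M^{-(1-2a)/4})$. Gaussian tails give $\|G^-\|_\infty\le1$ with the required probability. The integral $\int e^{2G^+}$ is an average of at least $\sqrt M$ independent variables with bounded moments of every order. The Marcinkiewicz–Zygmund and Markov inequalities finish the claim.

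In Step 1 of Lemma 4, shift $G$ by $\Pi_M\log r-h$. The squared norm of the shift is at most $C\sum_mm^{-2a}/s_m^2\le CB$. The remaining discrepancy is
$$\sigma z=T(\hat P-e^{\Pi_M\log r}\hat Q).$$
Given $G$ with $\|T\|\le C$, its mean has norm $O(M^{-a})$. Its centered part has mean squared norm $O(m_1/n)$, by the calculation in (5). Thus $\|z\|^2\le CB$ except with probability $O(M^{2a}n^{-1/2})$. Lemma 3 transmits $g$ with $O(B)$ bits and failure probability $O(\Phi)$.

Use the estimate $g(\hat\mu)-\hat P[(T-1)\tilde\mu]-\sigma\langle Z,\tilde\mu'\rangle$. Its error is
$$\hat P[T(\hat\mu-\mu)]+\sigma\langle Z,\hat\mu-\tilde\mu'\rangle-\hat P[(T-1)(\tilde\mu-\mu)].$$
The first two terms have mean squares $O(n^{-1/2})$ and $O(\sigma^2M^{-2b})=O(\Phi)$. With the donor's pilot, (4) bounds the third by $C\vartheta B^{-1-2b}$. With the recipient's pilot, Lemma 2 bounds it by $C\vartheta/N$. Each bound is $O(\Phi)$ in its case. Dividing $B$ by a constant at the outset meets the budget without changing the rate.

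**Smooth densities.** If $N<B^{1+2b}$, then $\Phi\asymp\Psi(B)$ and we are done. Otherwise, $p$ is bounded in $C^\alpha$, and the recipient sends the element $\bar p$ of the net (F2) nearest to its projection density estimate at a level of order $B$. Then $\mathbb E\|\bar p-p\|^2\le CB^{-2a}$.

The estimate $\int\bar p\hat\mu+\hat P[\tilde\mu]-\int\bar p\tilde\mu$ has error
$$\int\bar p(\hat\mu-\mu)+\int(p-\bar p)(\tilde\mu-\mu)+(\hat P-p)[\tilde\mu-\mu].$$
The first term has mean square $O(n^{-1/2})$. Since $\bar p$ depends only on the design, Lemma 2 bounds the second by $CB^{-2a}/N$. For the third, the calculation in (5) and $\mathbb E[\|\tilde\mu\|^2\mid\text{design}]\le C$ give $O(N^{1/(2b)}/n)=O(n^{-1/2})$. The total is $O(\Psi(B))$. ∎
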